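# Estimating Games with Separated Unobserved Types from a Bounded Number of Markets per Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structural models in which each of $n$ agents has one of finitely many unobserved types, and small sets of agents meet in $L$ independent markets. We assume that different type profiles give separated mean outcomes, and that a smooth finite-dimensional parameter would be regularly identified if the mean outcome of each market were known. We show that the parameter can then be estimated at the rate $\sqrt L$, with valid standard errors, as soon as $L/n$ exceeds a constant that depends on the model. The result is uniform over the agents' types and over the pattern of who meets whom. It allows binary outcomes, requires no pair of agents to meet twice, and holds when a positive fraction of agents is necessarily misclassified. A larger constant brings the asymptotic variance arbitrarily close to that of the estimator which knows the types. An example shows that the constant cannot be the same for all models.

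## 1. Introduction

Structural models with unobserved individual heterogeneity are often estimated in two steps. The researcher first classifies the agents into types, and then estimates the model as if the classification were correct. Krasnokutskaya, Song and Tang (2022, henceforth KST) developed this approach for games with a *sparsely common set of agents*, in which few markets have the same participants. Their first step compares agents pair by pair. If every pair meets in a growing number of markets, all agents are classified correctly with probability approaching one, and the second step is pointwise valid.

In many data sets the number of markets is large mainly because the number of agents is large. Each agent is then seen a limited number of times, against changing rivals. A positive fraction of agents is misclassified however large the sample is. This is an incidental parameter problem, and strategic interaction makes it harder than in a panel. The chance of misclassifying an agent depends on the types of her rivals, which are inferred with errors that depend on the types of their rivals, and so on.

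This paper shows that the problem can be solved in a general class of models with discrete types. We assume that markets are independent and of bounded size, and that distinct type profiles have separated mean outcomes. We also assume that a smooth finite-dimensional parameter would be regularly identified if each market could be replicated indefinitely. Our main result is that replication is then unnecessary. There is a constant $C_*$ such that, whenever
$$L\ge C_*\,n,$$
the parameter has a $\sqrt L$-consistent, asymptotically normal estimator with consistent standard errors. Nothing further is assumed about the network of meetings or about how types sort in it. By raising $C_*$, the variance can be brought arbitrarily close to the variance under known types.

The main idea is to estimate the indicator of a market's type profile without bias, instead of estimating it consistently. We show that unbiased estimators exist on every network in which agents appear sufficiently often. This is a property of the network as a whole. In an example with binary outcomes, no set of markets of bounded size yields any moment equality that is free of the types, and yet our theorem applies. The unbiased estimator solves a linear system of exponential size. We prove that it expands, around a preliminary classification, into corrections indexed by connected sets of agents, and that these corrections decay geometrically.

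The result has limits. The separation between profiles is held fixed, so we do not treat types that merge asymptotically, which is part of the question on uniformity left open by KST. The constant $C_*$ given by the proof is large. The correction can be computed in polynomial time, but the preliminary steps are combinatorial least squares problems, and we make no claim about their complexity.

**Related Literature.** Inference with discrete heterogeneity usually rests on consistent classification. Besides KST, see Hahn and Moon (2010), Bonhomme and Manresa (2015) and Su, Shi and Phillips (2016). Bonhomme, Lamadon and Manresa (2019) allow short worker histories, but need large firms. Random effects methods avoid classification by restricting how types depend on the network (Allman, Matias and Rhodes, 2011; Bonhomme, 2021). Mossel, Neeman and Sly (2015) estimate a sparse block model with independent random types by counting cycles.

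The closest work is on functional differencing (Bonhomme, 2012). Bonhomme and Dano (2023) characterize the moment restrictions in network models that are free of the heterogeneity, and derive them in linear and logit models. They leave a general analysis of identification and estimation open. Exact methods are known for particular functional forms; see Graham (2017), Kline, Saggio and Sølvsten (2020) and Crippa (2025). Dhaene and Weidner (2023) give approximate restrictions whose error vanishes as a panel lengthens. Bonhomme, Jochmans and Weidner (2024) remove bias to any fixed order in general likelihood models, including networks. They allow continuous effects, but need preliminary estimates of the effects that converge at a polynomial rate. We restrict the effects to be discrete and need no consistent estimate of them.

Several of our tools come from statistical mechanics. The bound on classification errors is an argument in the style of Peierls (1936). The invertibility proof adapts the induction of Dobrushin (1996) for polymer models to matrix weights; see also Scott and Sokal (2005). The expansion over connected sets is a linked-cluster expansion (Gelfand, Singh and Huse, 1990).

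**Roadmap.** Section 2 presents the model and examples. Section 3 constructs unbiased estimators of type profiles. Section 4 defines the estimator of the structural parameter and states the main theorem. Section 5 gives two impossibility results. Section 6 concludes, and Section 7 contains the proofs.

## 2. The Model and Examples

### 2.1 Games with Discrete Types

There are $n$ agents and $L$ markets. Market $\ell$ has an observed nonempty list $S_\ell$ of at most $m$ distinct participants. We call $(S_\ell)_{\ell\le L}$ the *design*. Agent $i$ has an unobserved type $\tau(i)\in\{1,\dots,K\}$. For any assignment $\sigma$ of types, $\sigma_\ell=(\sigma(i))_{i\in S_\ell}$ is its *profile* in market $\ell$. The design and the types are treated as fixed, so participation may depend on the types in any way.

The researcher observes a bounded vector $Z_\ell\in\mathbf R^r$ of functions of the market's outcome. The model specifies
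$$\mathbf E Z_\ell=\mu_\ell(\tau_\ell;\theta_0),\qquad \theta_0\in\Theta\subset\mathbf R^p. \tag{2.1}$$
The known function $\mu_\ell$ may be defined implicitly by an equilibrium, and its index $\ell$ absorbs observed covariates. For a profile $\kappa$ and a known $p\times r$ matrix of instruments $w_\ell(\kappa;\theta)$, let
$$g_\ell(\kappa;\theta)=w_\ell(\kappa;\theta)\{Z_\ell-\mu_\ell(\kappa;\theta)\}.$$
A researcher who knew $\tau$ would solve $\sum_\ell g_\ell(\tau_\ell;\theta)=0$. The asymptotic variance would be $V^\circ=J^{-1}\Omega (J^{-1})'$, where
$$J=\frac1L\sum_\ell w_\ell(\tau_\ell;\theta_0)\,\partial_\theta\mu_\ell(\tau_\ell;\theta_0),\qquad \Omega=\frac1L\sum_\ell \operatorname{Var}g_\ell(\tau_\ell;\theta_0).$$

**Assumption 2.1.** The following hold for constants $\lambda,\Delta\in(0,1]$.

(i) *(Regularity.)* The $Z_\ell$ are independent and satisfy (2.1). Both $Z_\ell$ and $\mu_\ell(\kappa;\theta)$ lie in a convex set $\mathcal Z$ of diameter at most one. The set $\Theta$ is compact and convex, has diameter at most $1/\lambda$, and contains the ball of radius $\lambda$ around $\theta_0$. The functions $\mu_\ell$ and $w_\ell$ are twice continuously differentiable in $\theta$. The operator norms of $w_\ell$, and of the first two derivatives of $\mu_\ell$ and $w_\ell$, are at most $1/\lambda$.

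(ii) *(Separation.)* $|\mu_\ell(\kappa;\theta_0)-\mu_\ell(\kappa';\theta_0)|\ge\Delta$ for all $\ell$ and all $\kappa\ne\kappa'$.

(iii) *(Identification under replication.)* For all $\theta\in\Theta$ and all assignments $\sigma$,
$$\frac1L\sum_\ell|\mu_\ell(\sigma_\ell;\theta)-\mu_\ell(\tau_\ell;\theta_0)|^2\ge\lambda|\theta-\theta_0|^2 .$$

(iv) *(Nondegeneracy.)* The smallest singular values of $J$ and $\Omega$ are at least $\lambda$.

Conditions (ii) and (iii) say that the types and the parameter could be recovered if every $\mathbf EZ_\ell$ were known. A normalization of the labels is understood to be part of $\Theta$. We do not assume that the outcome distributions of different profiles are linearly independent or stochastically ordered.

When $\mu_\ell$ does not vary with $\ell$, there is a simple sufficient condition for (iii). Take the profiles whose shares are bounded away from zero. Suppose their means have a joint Jacobian of full column rank at $\theta_0$, and that no other $\theta$ reproduces all these means, even under a relabeling of profiles. Then (iii) holds for some $\lambda$, by (ii) and a Taylor expansion near $\theta_0$, and by compactness elsewhere.

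### 2.2 Examples

The examples explain the separation condition. The remaining conditions concern the chosen parametrization and must be checked for it.

**2.2.1 First-Price Auctions.** Bidders draw independent private values from one of $K$ distinct distributions and play a given equilibrium. The first-order conditions recover each participant's value distribution from the bid distributions (Guerre, Perrigne and Vuong, 2000). Distinct profiles therefore have distinct joint bid distributions. If bids are bounded, finitely many moments of the bids separate the profiles, and we take these for $Z_\ell$.

**2.2.2 Entry Games.** Let $Z_\ell$ be the rescaled vector of entry decisions. Suppose the equilibrium entry probabilities are unique and satisfy
$$\pi_i=\Phi\Big(x_{i\ell}'b+\bar q_{\tau(i)}-\gamma\sum_{j\ne i}\pi_j\Big),$$
where $\Phi$ is the normal distribution function, the covariates are bounded and $\bar q_1<\dots<\bar q_K$. The equations can be solved for $\bar q_{\tau(i)}$, so separation holds. A market with $m$ firms has $2^m$ outcomes and $K^m$ profiles. Linear independence of the profile distributions is thus impossible when $K>2$.

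**2.2.3 Matched Data.** A market is a match between a buyer and a seller, or between a worker and a firm, and $Z_\ell$ indicates success. Separation holds if the $K^2$ success probabilities are distinct.

Separation fails if the outcome is a team's output and exchanging two members' types leaves its distribution unchanged. It also fails if only the winner of a symmetric contest is recorded. We do not cover these cases.

### 2.3 Sparsely Common Sets of Agents

The condition $L\ge C_*n$ allows designs in which no two agents meet twice. The network may be disconnected, and some agents may appear once while others appear very often.

Suppose that every agent appears a bounded number of times and that all outcome probabilities are bounded away from zero. Changing one agent's type then changes the likelihood by a bounded factor, so consistent classification is impossible. Even in panels, estimators that plug in the estimated types are generally inconsistent in this regime (Bonhomme and Manresa, 2015).

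## 3. Unbiased Estimation of Type Profiles

We work in this section with a set $U$ of *units* and a set $\mathcal L_2$ of markets. Section 4 constructs both from the design, and for now a unit can be thought of as an agent.

The set $U$ carries a graph with degrees less than $D$, where $D\ge2m$. Participants in the same market are adjacent. Each unit *owns* $k$ markets of $\mathcal L_2$ in which it participates, and no market has two owners.

Fix a reference assignment $\tilde\tau$, which need not be accurate. Fix also reference means $\tilde\mu_\ell(\kappa)\in\mathcal Z$ with $|\tilde\mu_\ell(\kappa)-\tilde\mu_\ell(\kappa')|^2\ge\Delta^2/2$ for $\kappa\neq\kappa'$. For $\alpha\in(0,1/2]$, define
$$a_\ell(x,\kappa)=1+\alpha\{|x-\tilde\mu_\ell(\tilde\tau_\ell)|^2-|x-\tilde\mu_\ell(\kappa)|^2\},\qquad \varphi_\sigma=\prod_{\ell\in\mathcal L_2}a_\ell(Z_\ell,\sigma_\ell).$$
The positive statistic $\varphi_\sigma$ compares the fit of $\sigma$ with that of $\tilde\tau$, and $\varphi_{\tilde\tau}=1$. The function $a_\ell$ is affine in $x$, and we extend it affinely to complex $x$.

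Let $\mathcal Q$ be the set of complex arrays $q=(q_\ell(\kappa))$ with $|q_\ell(\kappa)-\tilde\mu_\ell(\kappa)|\le\Delta^2/16$ for all $\ell,\kappa$. For $q\in\mathcal Q$, put
$$M(\sigma',\sigma)=\prod_{\ell\in\mathcal L_2}a_\ell(q_\ell(\sigma'_\ell),\sigma_\ell).$$
When $q$ is the array $\mu(\theta_0)$ of true means, $M(\tau,\sigma)=\mathbf E\varphi_\sigma$.

Fix a set $S$ of at most $m$ pairwise adjacent units, and a profile $\kappa$ on $S$. For $B\subset U$, let $\mathcal T_B$ be the set of assignments that agree with $\tilde\tau$ outside $B$. Consider the linear system
$$\sum_{\sigma\in\mathcal T_B}M(\sigma',\sigma)\,c_B(\sigma)=1\{\sigma'_S=\kappa\},\qquad\sigma'\in\mathcal T_B, \tag{3.1}$$
and set $c_B=0$ outside $\mathcal T_B$. At the true means, $\sum_\sigma c_B(\sigma)\varphi_\sigma$ is unbiased for $1\{\tau_S=\kappa\}$ provided that all errors of $\tilde\tau$ lie in $B$. Define the *correction* associated with $A\subset U$ by
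$$c^A=\sum_{B\subset A}(-1)^{|A\setminus B|}c_B,\qquad \psi^A_{S,\kappa}(q)=\sum_{\sigma\in\mathcal T_A}c^A(\sigma)\varphi_\sigma .$$
In particular, $\psi^\emptyset_{S,\kappa}=1\{\tilde\tau_S=\kappa\}$ is the usual plug-in indicator.

**Theorem 3.1.** *In the setting of this section, suppose that $R:=\exp(\alpha\Delta^2k/16)\ge30KD^2$. Then the following hold.*

*(i) For all $B\subset U$ and $q\in\mathcal Q$, the system (3.1) has a unique solution, which is holomorphic in $q$.*

*(ii) If the outcomes are independent, (2.1) holds and $\mu(\theta_0)\in\mathcal Q$, then for every true assignment $\tau$,*
$$\mathbf E\sum_{A\subset U}\psi^A_{S,\kappa}(\mu(\theta_0))=1\{\tau_S=\kappa\}.$$

*(iii) For nonempty $A$, we have $c^A=0$ unless $A$ is connected and meets $S$. Moreover, for all $q\in\mathcal Q$,*
$$\sum_\sigma|c^A(\sigma)|\le3(2/R)^{|A|}.$$

The condition on $k$ does not involve the size of the network. The reason is that changing the types of $j$ units alters at least $kj$ markets, while the number of connected changes of size $j$ near a given unit is at most $(eDK)^j$.

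The normalized matrix $M$ is in general not close to the identity, because errors can occur anywhere in a large network. The proof shows instead that it is a product of factors, one for each unit, each of which is close to the identity.

## 4. Estimation of the Structural Parameter

### 4.1 The Estimation Method

The tuning constants are $\eta>0$, a number $\delta\le1/8$ with $1/\delta$ a positive integer, and an integer $k$. None of them depends on $L$. Set
$$d=\frac{2km}{\delta},\quad D=2md,\quad\alpha=\frac{\delta\Delta^4}{640m},\quad R=e^{\alpha\Delta^2k/16},\quad s=\Big\lceil\frac{4\log L}{\log R}\Big\rceil .$$
All ties and choices below are resolved by fixed rules.

***Step 1: The Pilot Estimate.*** Put each market in a set $\mathcal L_0$ independently with probability $\delta$. Minimize
$$Q(\theta,\sigma)=\frac1L\sum_{\ell\in\mathcal L_0}|Z_\ell-\mu_\ell(\sigma_\ell;\theta)|^2$$
over $\theta\in\Theta$ and assignments $\sigma$. Keep the minimizing $\tilde\theta$, and let $\tilde\mu=\mu(\tilde\theta)$.

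***Step 2: The Units.*** Among the other markets, repeatedly delete an agent who has fewer than $d$ remaining markets, together with those markets. This removes at most $nd$ markets. Call the retained set $\mathcal L_*$.

Split each surviving agent's appearances into batches of size at least $d$ and less than $2d$. Each batch is a unit and inherits the agent's type. Two units are adjacent if they share a retained market, so all degrees are less than $D$.

Any $j$ units take part in at least $jd/m\ge2kj$ markets. By Hall's theorem, each unit can be given $2k$ of its markets, with no market given twice. Put $k$ of these in $\mathcal L_1$ and $k$ in $\mathcal L_2$. Let $\mathcal L_3$ be the rest of $\mathcal L_*$. Since $|U|\le mL/d$, we have $|\mathcal L_1\cup\mathcal L_2|\le\delta L$.

***Step 3: The Preliminary Classification.*** Let $\tilde\tau$ minimize $\sum_{\ell\in\mathcal L_1}|Z_\ell-\tilde\mu_\ell(\sigma_\ell)|^2$ over assignments of types to units.

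***Step 4: The Correction.*** For $\ell\in\mathcal L_*$, let $\mathcal A_\ell$ be the family of connected sets of units that meet $S_\ell$. Using the markets in $\mathcal L_2$, compute
$$\psi_{\ell\kappa}(\theta)=1\{\tilde\tau_\ell=\kappa\}+\sum_{A\in\mathcal A_\ell,\ |A|\le s}\psi^A_{S_\ell,\kappa}(\mu(\theta)).$$

***Step 5: The Estimating Equation.*** Define
$$\xi_\ell(\theta)=\sum_\kappa\psi_{\ell\kappa}(\theta)\,g_\ell(\kappa;\theta),\qquad\bar\xi(\theta)=\frac1L\sum_{\ell\in\mathcal L_3}\xi_\ell(\theta).$$
Let $\hat\theta$ minimize $|\bar\xi(\theta)|$ over $\tilde\Theta=\{\theta\in\Theta:|\theta-\tilde\theta|\le2\eta\}$.

For each market, Step 4 involves $O((eD)^s)$ sets, each with at most $2^s$ linear systems of size at most $K^s$. Given the model's means, evaluating $\bar\xi$ therefore takes a number of arithmetic operations that is polynomial in $L$.

### 4.2 Standard Errors

For $\ell,\ell'\in\mathcal L_3$, write $\ell\sim\ell'$ if $S_\ell$ and $S_{\ell'}$ are within graph distance $2s$. This includes $\ell=\ell'$. Let
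$$\hat J=-\partial_\theta\bar\xi(\hat\theta),\qquad\hat\Omega=\frac1L\sum_{\ell\sim\ell'}\xi_\ell(\hat\theta)\xi_{\ell'}(\hat\theta)',\qquad\hat V=\hat J^{-1}\hat\Omega(\hat J^{-1})'.$$
If any of these quantities is undefined, or $\hat V$ is not positive definite, the output is set arbitrarily. This will have probability tending to zero.

### 4.3 Asymptotic Normality

**Theorem 4.1.** *Fix $(K,m,p,r,\lambda,\Delta)$ and $\varepsilon>0$. There exist tuning constants $(\eta,\delta,k)$ and a constant $C_*$, depending only on these numbers, with the following property. Take any sequence of models, designs and true values $(\theta_0,\tau)$ that satisfy Assumption 2.1, with $L\to\infty$ and $L\ge C_*n$. Then*
$$\sqrt L\,\hat V^{-1/2}(\hat\theta-\theta_0)\to_dN(0,I_p)\qquad\text{and}\qquad P\{\|\hat V-V^\circ\|\le\varepsilon\}\to1 .$$

Since the sequence is arbitrary, the usual confidence sets have asymptotically correct coverage uniformly over this class. In particular, the types may be arranged in the network in the least favorable way.

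In the proof, Theorem 3.1 removes the bias whatever errors $\tilde\tau$ contains. The accuracy of $\tilde\tau$ is needed only to control the moments of the corrections. For this it suffices that any given set of units is entirely misclassified with a probability that is exponentially small in its size.

The same weights estimate averages that depend on the unobserved types, such as the share of markets with a given profile or an average counterfactual revenue. The average is over the retained markets, which make up a fraction at least $1-3\delta$ of the sample with probability approaching one.

**Corollary 4.1.** *Under the conditions of Theorem 4.1, let $f_\ell(\kappa;\theta)$ be known functions that are uniformly bounded and uniformly Lipschitz in $\theta$. Then*
$$\frac1{|\mathcal L_*|}\sum_{\ell\in\mathcal L_*}\Big\{\sum_\kappa\psi_{\ell\kappa}(\hat\theta)f_\ell(\kappa;\hat\theta)-f_\ell(\tau_\ell;\theta_0)\Big\}=O_P(L^{-1/2}).$$

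## 5. Limits of Local Methods and of Small Degrees

Let the markets be the edges of a bipartite graph in which every agent has degree $d_0$, so that $L/n=d_0/2$. There are two types, and $Z_\ell\in\{0,1\}$. For the market joining a left agent $i$ to a right agent $j$, let
$$P\{Z_\ell=1\}=\tfrac12\{1+\theta\,u_{\tau(i)}v_{\tau(j)}\},\qquad(u_1,u_2)=(1,-2),\quad(v_1,v_2)=(1,-3). \tag{5.1}$$
Take $0<t\le1/10$, $\Theta=[t,1.2t]$, $\theta_0\in[1.05t,1.15t]$ and $w_\ell=\partial_\theta\mu_\ell$.

The four products $u_\cdot v_\cdot$ are $1,-2,-3$ and $6$. For any two of them, equal or not, $|\theta x'-\theta_0x|\ge|\theta-\theta_0|$. Hence Assumption 2.1 holds for every design and every $\tau$, with $\Delta=t/2$ and $\lambda=t/20$.

**Theorem 5.1.** *Consider model (5.1).*

*(i) Fix $\theta$ and a set of markets that contains no cycle. The only function of their outcomes that has mean zero for every $\tau$ is the zero function.*

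*(ii) If $d_0\ge3$ and $t\le d_0^{-3/2}/20$, there is a sequence of designs of degree $d_0$, with $L\to\infty$, along which no estimator of $\theta_0$ is consistent uniformly in $(\theta_0,\tau)$.*

Regular bipartite graphs can have arbitrarily long shortest cycles. On such graphs, part (i) shows that functional differencing applied to sets of markets of bounded size yields nothing. Theorem 4.1 nevertheless gives $\sqrt L$ inference on the same graphs once $d_0$ exceeds a constant that depends on $t$. Part (ii) shows that this dependence cannot be removed.

## 6. Conclusion

With finitely many separated types, regular inference on a structural parameter does not require that the agents be classified consistently, or that any set of them meet repeatedly. Under Assumption 2.1, a sufficiently large constant number of markets per agent is enough, for every design and every sorting pattern. The smallest such constant, the treatment of merging types, and the finite-sample performance of the method remain open.

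## 7. Appendix: Mathematical Proofs

In a graph with degrees less than $D$, at most $(eD)^j$ connected sets of size $j$ contain a given vertex (Borgs, Chayes, Kahn and Lovász, 2013, Lemma 2.1). We write $\bar A$ for $A$ together with its neighbors, so $|\bar A|\le D|A|$. For the Hoeffding, bounded differences and Efron–Stein inequalities, see Boucheron, Lugosi and Massart (2013).

### 7.1 Proof of Theorem 3.1

*Step 1: Normalization.* For profiles $\kappa',\kappa''$ of market $\ell$, let
$$\rho_\ell(\kappa',\kappa'')=\frac{a_\ell(q_\ell(\kappa'),\kappa'')}{a_\ell(q_\ell(\kappa'),\kappa')}.$$
At $q=\tilde\mu$, the denominator is a number $y\in[1,1+\alpha]$. If $\kappa'\ne\kappa''$, the numerator is
$$y-\alpha|\tilde\mu_\ell(\kappa')-\tilde\mu_\ell(\kappa'')|^2\in[0,\,y-\alpha\Delta^2/2].$$
Since $a_\ell$ is $2\alpha$-Lipschitz in $x$, moving to any $q\in\mathcal Q$ changes each of them by at most $\alpha\Delta^2/8$. Thus the denominator does not vanish, and
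$$|\rho_\ell(\kappa',\kappa'')|\le\frac{y-3\alpha\Delta^2/8}{y-\alpha\Delta^2/8}\le e^{-\alpha\Delta^2/8}\quad(\kappa'\ne\kappa''),\qquad\rho_\ell(\kappa',\kappa')=1 .$$

The matrices below are indexed by all assignments on $U$, and $\|\cdot\|$ is the largest absolute column sum. For $E\subset U$ and complex $z$ with $|z|\le R$, define
$$W_E(\sigma',\sigma)=z^{|E|}\,1\{\sigma'\text{ and }\sigma\text{ differ exactly on }E\}\prod_{\ell\in\mathcal L_2}\rho_\ell(\sigma'_\ell,\sigma_\ell),\qquad\Gamma_B=\sum_{E\subset B}W_E .$$
Thus $\Gamma_\emptyset=I$. At least $k|E|$ markets meet $E$, so
$$\|W_E\|\le(K|z|R^{-2})^{|E|}\le(K/R)^{|E|}.$$

Suppose that $E$ and $E'$ are disjoint and not adjacent. Then no market meets both, and changing the types first on $E$ and then on $E'$ shows that
$$W_{E\cup E'}=W_EW_{E'}. \tag{7.1}$$
For $i\in B$, separate from each subset of $B$ its component containing $i$. This gives
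$$\Gamma_B=\Gamma_{B\setminus i}+\sum_{E\text{ connected},\ i\in E\subset B}\Gamma_{B\setminus\bar E}\,W_E. \tag{7.2}$$

*Step 2: Invertibility.* We show by induction on $|B|$ that $\Gamma_B$ is invertible and that
$$\|\Gamma_{B\setminus i}^{-1}\Gamma_B-I\|\le\frac1{2D}\qquad(i\in B). \tag{7.3}$$
Note that (7.3) implies $\|\Gamma_B^{-1}\Gamma_{B\setminus i}\|\le1+1/D$.

Assume the claim for all proper subsets of $B$. Removing the units of $\bar E$ one at a time writes $\Gamma_{B\setminus i}^{-1}\Gamma_{B\setminus\bar E}$ as a telescoping product. It has at most $D|E|$ factors, each of the form $\Gamma_{B'}^{-1}\Gamma_{B'\setminus i'}$ with $B'\subset B\setminus i$. Its norm is therefore at most $e^{|E|}$. By (7.2),
$$\|\Gamma_{B\setminus i}^{-1}\Gamma_B-I\|\le\sum_{j\ge1}(eD)^j(eK/R)^j\le\frac1{2D},$$
because $e^2DK/R\le1/(4D)$. This proves (7.3), and with it the invertibility of $\Gamma_B$.

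*Step 3: Solving (3.1).* Let $G$ be the diagonal matrix with entries $1\{\sigma_S=\kappa\}$, and define
$$O_B(z)=\Gamma_B^{-1}G\,\Gamma_B .$$
The matrix $\Gamma_B$ is block diagonal, with one block for each assignment outside $B$. At $z=1$, its block on $\mathcal T_B$ is the matrix of (3.1) with each row divided by its diagonal entry. Hence (3.1) has a unique solution, which is a rational function of $q$ without poles on $\mathcal Q$. This proves (i).

Let $\mathbf e$ be the coordinate vector of $\tilde\tau$. Since $M(\sigma',\tilde\tau)=1$ for all $\sigma'$, the right side of (3.1) is $GM\mathbf e$. Diagonal matrices commute with $G$, so the row normalization cancels, and
$$c_B=O_B(1)\,\mathbf e. \tag{7.4}$$
Möbius inversion gives $\sum_{A\subset U}c^A=c_U$. Row $\tau$ of (3.1) with $B=U$ now proves (ii).

*Step 4: Locality.* If $B'\cap S=\emptyset$, then $\Gamma_{B'}$ does not change the types on $S$, so it commutes with $G$. Hence $O_B=T^{-1}GT$, where $T=\Gamma_{B\setminus S}^{-1}\Gamma_B$. The matrix $T$ is a product of at most $m$ of the ratios in (7.3). Therefore
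$$\|O_B(z)\|\le(1+1/D)^{2m}\le3\qquad(|z|\le R). \tag{7.5}$$

Put $O^A=\sum_{B\subset A}(-1)^{|A\setminus B|}O_B$. Suppose that $A$ has a component $A'$ disjoint from $S$. For $B\subset A$, (7.1) gives $\Gamma_B=\Gamma_{B\cap A'}\Gamma_{B\setminus A'}$, and so $O_B=O_{B\setminus A'}$. The alternating sum then vanishes. If instead every component of $A$ meets $S$, then $A$ is connected, because the units of $S$ are pairwise adjacent.

Finally, replace $z^{|E|}$ in $W_E$ by $\prod_{i\in E}z_i$. Setting $z_i=0$ turns $\Gamma_B$ into $\Gamma_{B\setminus i}$, so $O^A$ vanishes whenever $z_i=0$ for some $i\in A$. Every monomial in its Taylor series thus contains all the $z_i$ with $i\in A$.

Returning to a single variable, $O^A(z)/z^{|A|}$ is holomorphic on $|z|\le R$. By (7.5) and the maximum principle, $\|O^A(1)\|\le3\cdot2^{|A|}R^{-|A|}$. Together with (7.4), this proves (iii). $\blacksquare$

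### 7.2 Auxiliary Lemmas

We choose $\eta\le\lambda\Delta^2/64$ and $\delta$ first, then $k$, and finally
$$C_*=\max\Big\{\frac d\delta,\ \frac{16\log K}{(\delta\lambda\eta^2)^2}\Big\}.$$
Put
$$h=R^{-1/2},\qquad\beta=e^{-k\Delta^4/20}.$$
For fixed $\delta$, the numbers $d$ and $D$ are linear in $k$, while $h$ and $\beta$ decay exponentially in $k$. Throughout, $k$ is a sufficiently large constant. In particular, $R\ge30KD^2$.

**Lemma 7.1.** $P\{|\tilde\theta-\theta_0|\le\eta,\ |\mathcal L_0|\le2\delta L\}\to1$.

**Proof:** The difference $Q(\theta,\sigma)-Q(\theta_0,\tau)$ is an average of $L$ independent variables in $[-1,1]$. Its mean is $\delta$ times the left side of Assumption 2.1(iii).

Let $x=\delta\lambda\eta^2$. By Hoeffding's inequality, the difference deviates from its mean by more than $x/2$ with probability at most $2e^{-Lx^2/8}$. The deviation is $(4/\lambda)$-Lipschitz in $\theta$. Take a union bound over a $(\lambda x/8)$-net of $\Theta$ and over the $K^n\le e^{Lx^2/16}$ assignments. With probability approaching one, the deviation is at most $x$ for all $(\theta,\sigma)$.

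At the minimizer the difference is nonpositive, so $\delta\lambda|\tilde\theta-\theta_0|^2\le x$. The bound on $|\mathcal L_0|$ is the law of large numbers. $\blacksquare$

From now on we condition on $\mathcal L_0$ and its outcomes, within the event of Lemma 7.1. All bounds are uniform over that event. We have $|\mathcal L_*|\ge(1-3\delta)L$ and $|\mathcal L_3|\ge(1-4\delta)L$.

Since $|\tilde\mu_\ell(\kappa)-\mu_\ell(\kappa;\theta_0)|\le\Delta^2/64$, the reference means are separated as required in Section 3, and
$$\mathbf E\{|Z_\ell-\tilde\mu_\ell(\kappa)|^2-|Z_\ell-\tilde\mu_\ell(\tau_\ell)|^2\}\ge\Delta^2/2\qquad(\ell\in\mathcal L_*,\ \kappa\ne\tau_\ell). \tag{7.6}$$
The set $\tilde\Theta$ contains the ball of radius $\eta$ around $\theta_0$. For $\theta\in\tilde\Theta$, every entry of $\mu(\theta)$ is within $\Delta^2/32$ of the corresponding entry of $\tilde\mu$.

Let $X=\{i\in U:\tilde\tau(i)\ne\tau(i)\}$. Let $\mathcal G$ be the $\sigma$-field generated by the outcomes in $\mathcal L_1$.

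**Lemma 7.2.** *For every $B\subset U$, $P\{B\subset X\}\le\beta^{|B|}$.*

**Proof:** Suppose that $\emptyset\ne B\subset X$, and let $E$ be the union of the components of $X$ that meet $B$. A market that meets $E$ contains no unit of $X\setminus E$. Resetting $\tilde\tau$ to $\tau$ on $E$ cannot lower the criterion of Step 3. Hence some $\sigma$ that differs from $\tau$ exactly on $E$ fits at least as well as $\tau$ on the markets of $\mathcal L_1$ that meet $E$.

There are at least $k|E|$ such markets. For fixed $E$, (7.6), Hoeffding's inequality and a union bound over $\sigma$ bound the probability of this event by $y^{|E|}$, where $y=Ke^{-k\Delta^4/8}$. Sum over the sets $E\supset B$ all of whose components meet $B$, assigning each component to its first unit in $B$. We obtain
$$P\{B\subset X\}\le y^{|B|/2}\Big(1+\sum_{j\ge1}(eD\sqrt y)^j\Big)^{|B|}\le(2\sqrt y)^{|B|}\le\beta^{|B|}.\qquad\blacksquare$$

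For nonempty $A$, define
$$H_A=3(2/R)^{|A|}\sum_{\sigma\in\mathcal T_A}\varphi_\sigma,\qquad\Lambda_A=\beta^{-|\bar A\cap X|/2},\qquad H_\ell=\sum_{A\in\mathcal A_\ell,\ |A|\le s}H_A .$$
By Theorem 3.1, $|\psi^A_{S_\ell,\kappa}(q)|\le H_A$ for all $q\in\mathcal Q$. Below, $\|\cdot\|_4$ is the $L^4$ norm.

**Lemma 7.3.** *We have $\mathbf E[H_A^4\mid\mathcal G]\le h^{4|A|}\Lambda_A$ and $\mathbf E\Lambda_A\le2^{|A|}$. Consequently,*
$$\|H_\ell\|_4\le1,\qquad\Big\|\sum_{A\in\mathcal A_\ell,\ |A|>s}H_A\Big\|_4\le\frac1L. \tag{7.7}$$

**Proof:** Fix $\sigma\in\mathcal T_A$. Given $\mathcal G$, the factors of $\varphi_\sigma$ are independent. A factor with $\sigma_\ell=\tilde\tau_\ell$ equals one.

If $\sigma_\ell\ne\tilde\tau_\ell=\tau_\ell$, the factor is $1+\alpha Y$, where $|Y|\le1$ and $\mathbf E[Y\mid\mathcal G]\le-\Delta^2/2$ by (7.6). Its fourth moment is at most $1-2\alpha\Delta^2+11\alpha^2\le1$.

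Each remaining market meets both $A$ and $X$. There are at most $2d|\bar A\cap X|$ of these, and each factor is at most $e^\alpha$. Since $8\alpha d=k\Delta^4/40$, we get $\mathbf E[\varphi_\sigma^4\mid\mathcal G]\le\Lambda_A$. The first claim follows from Minkowski's inequality and $3(2K/R)^{|A|}\le h^{|A|}$.

Next, write
$$\Lambda_A=\prod_{i\in\bar A}\big(1+(\beta^{-1/2}-1)1\{i\in X\}\big). \tag{7.8}$$
Expanding the product and using Lemma 7.2 gives $\mathbf E\Lambda_A\le(1+\sqrt\beta)^{D|A|}\le2^{|A|}$.

The sets of size $j$ in $\mathcal A_\ell$ therefore contribute at most $m(2eDh)^j\le2^{-j}h^{j/2}$ to the norms in (7.7). Since $h^{s/2}\le1/L$, (7.7) follows. $\blacksquare$

Define
$$\Psi=\frac1L\sum_{\ell\in\mathcal L_*}\Big\{|S_\ell\cap X|+\sum_{A\in\mathcal A_\ell}h^{|A|}\Lambda_A\Big\},\qquad\nu=2m\Big\{\beta+\sum_{j\ge1}(2eDh)^j\Big\}.$$
The constant $\nu$ can be made arbitrarily small by increasing $k$.

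**Lemma 7.4.** *$P\{\Psi>\nu\}\to0$ as $L\to\infty$.*

**Proof:** Fix $j_0$, and obtain $\Psi'(X)$ from $\Psi$ by dropping the sets with $|A|>j_0$. Let $X^*$ contain each unit independently with probability $\beta$.

By (7.8), $\Psi'(X)$ is a nonnegative combination of indicators $1\{B\subset X\}$. So is $\exp(x\Psi'(X))$ for $x\ge0$. Lemma 7.2 thus gives
$$\mathbf E\exp(x\Psi'(X))\le\mathbf E\exp(x\Psi'(X^*)).$$
The calculation in Lemma 7.3 shows that $\mathbf E\Psi'(X^*)\le\nu/2$. Changing the membership of one unit changes $\Psi'$ by at most $c/L$, with $c$ independent of $L$, and $|U|\le L$. By the bounded differences inequality, the right side of the display is at most $\exp(x\nu/2+x^2c^2/(8L))$. Chernoff's bound then gives $P\{\Psi'(X)>3\nu/4\}\to0$.

Finally, $\mathbf E(\Psi-\Psi')\le m\sum_{j>j_0}(2eDh)^j$. Apply Markov's inequality and let $j_0\to\infty$. $\blacksquare$

**Lemma 7.5.** *For $\ell\in\mathcal L_*$ and $A\in\mathcal A_\ell\cup\{\emptyset\}$, let $\zeta_{\ell A}$ be a scalar that, given $\mathcal G$, depends only on $Z_\ell$ and on the markets of $\mathcal L_2$ that meet $A$. Suppose that $|\zeta_{\ell\emptyset}|\le1\{S_\ell\cap X\ne\emptyset\}$, and that $|\zeta_{\ell A}|\le H_A$ for nonempty $A$. Then*
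$$\operatorname{Var}\Big(\sum_{\ell,A}\zeta_{\ell A}\,\Big|\,\mathcal G\Big)\le2L\Psi .$$

**Proof:** Say that $(\ell,A)$ *uses* $\ell'$ if $\ell'=\ell$, or if $\ell'\in\mathcal L_2$ meets $A$. A given $\ell'$ is used by at most one pair with $A=\emptyset$, and by at most $m(1+2dj)(eD)^j$ pairs with $|A|=j$. Hence the sum of $h^{|A|/2}$ over the pairs using $\ell'$ is at most $2$. Each pair uses at most $1+2d|A|\le h^{-|A|/2}$ markets.

By the Efron–Stein and Cauchy–Schwarz inequalities, the variance is at most
$$\sum_{\ell'}\mathbf E\Big[\Big(\sum_{(\ell,A)\text{ uses }\ell'}\zeta_{\ell A}\Big)^2\,\Big|\,\mathcal G\Big]\le2\sum_{\ell,A}h^{-|A|}\,\mathbf E[\zeta_{\ell A}^2\mid\mathcal G].$$
By Lemma 7.3 and $\Lambda_A\ge1$, we have $\mathbf E[H_A^2\mid\mathcal G]\le h^{2|A|}\Lambda_A$. The result follows. $\blacksquare$

### 7.3 Proof of Theorem 4.1

The letter $C$ denotes constants that depend only on $(K,m,p,r,\lambda,\Delta)$. Constants in $O(\cdot)$ may also depend on the tuning constants.

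*Step 1: Envelopes and dependence.* For $\theta\in\tilde\Theta$, all entries of $\mu(\theta)$ can be moved simultaneously by $\Delta^2/32$ without leaving $\mathcal Q$. Apply Cauchy's estimates along the directions given by the derivatives of $\mu(\theta)$. They show that $\psi^A_{S_\ell,\kappa}(\mu(\theta))$ and its first two derivatives are bounded by $CH_A$. Thus
$$\sup_{\theta\in\tilde\Theta}\big\|\partial_\theta^j\{\xi_\ell(\theta)-g_\ell(\tau_\ell;\theta)\}\big\|\le C(|S_\ell\cap X|+H_\ell),\qquad j=0,1,2. \tag{7.9}$$

Given $\mathcal G$, the pair $(\xi_\ell(\cdot),H_\ell)$ depends only on $Z_\ell$ and on the markets of $\mathcal L_2$ with a unit within distance $s-1$ of $S_\ell$. So $\sim$ is a dependency graph: two collections with no link between them are conditionally independent. Each neighborhood has size at most
$$\bar D:=D^{2s+1}\le D^3L^{8\log D/\log R}\le D^3L^{1/20}.$$
Suppose that $Y_\ell$ is a $\mathcal G$-measurable function of $(\xi_\ell(\cdot),H_\ell)$ and that $\mathbf EY_\ell^2$ is bounded. Then
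$$\mathbf E\Big(\frac1L\sum_{\ell\in\mathcal L_3}\{Y_\ell-\mathbf E[Y_\ell\mid\mathcal G]\}\Big)^2=O(\bar D/L)\to0. \tag{7.10}$$

*Step 2: Bias.* For $\ell\in\mathcal L_3$, the outcome $Z_\ell$ is independent of the outcomes in $\mathcal L_1\cup\mathcal L_2$. Without the truncation at $s$, Theorem 3.1(ii) would give $\xi_\ell(\theta_0)$ the conditional mean
$$\sum_\kappa1\{\tau_\ell=\kappa\}\,\mathbf Eg_\ell(\kappa;\theta_0)=0 .$$
By (7.7), $b_\ell:=\mathbf E[\xi_\ell(\theta_0)\mid\mathcal G]$ therefore satisfies $\|b_\ell\|_4\le C/L$.

*Step 3: The central limit theorem.* Let $\Omega_L=\operatorname{Var}(\sqrt L\,\bar\xi(\theta_0)\mid\mathcal G)$. Up to a factor $C$, each coordinate of $\sum_{\mathcal L_3}\{\xi_\ell(\theta_0)-g_\ell(\tau_\ell;\theta_0)\}$ has the form treated in Lemma 7.5. Also, $\mathcal L_3$ omits at most $4\delta L$ markets. By Lemma 7.4, with probability approaching one,
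$$\|\Omega_L-\Omega\|\le C(\delta+\sqrt\nu). \tag{7.11}$$
We choose the constants so that the right side is at most $\lambda/2$.

We use the following bound from Ross (2011, Section 3.2). Let centered variables $Y_\ell$ have dependency neighborhoods of size at most $\bar D$, and let their sum have variance one. Then the Wasserstein distance between the sum and $N(0,1)$ is at most
$$\bar D^2\sum_\ell\mathbf E|Y_\ell|^3+3\bar D^{3/2}\Big(\sum_\ell\mathbf EY_\ell^4\Big)^{1/2}.$$
Apply it given $\mathcal G$ to $Y_\ell=L^{-1/2}x'\Omega_L^{-1/2}(\xi_\ell(\theta_0)-b_\ell)$, where $x$ is any $\mathcal G$-measurable unit vector. By (7.7) and (7.9), the bound is $O_P(\bar D^2/\sqrt L)=o_P(1)$. Together with Step 2, this yields
$$x'\Omega_L^{-1/2}\sqrt L\,\bar\xi(\theta_0)\to_dN(0,1). \tag{7.12}$$
In particular, $\bar\xi(\theta_0)=O_P(L^{-1/2})$.

*Step 4: The solution of the estimating equation.* Lemma 7.3 and (7.10) give
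$$\frac1L\sum_{\ell\in\mathcal L_3}(|S_\ell\cap X|+H_\ell)\le\Psi+o_P(1).$$
The sum $L^{-1}\sum_{\mathcal L_3}\partial_\theta g_\ell(\tau_\ell;\theta)$ is $C$-Lipschitz in $\theta$. At $\theta_0$ it is within $C\delta+o_P(1)$ of $-J$. By (7.9) and Lemma 7.4,
$$\sup_{\theta\in\tilde\Theta}\|\partial_\theta\bar\xi(\theta)+J\|\le C(\eta+\delta+\nu)+o_P(1). \tag{7.13}$$

Choose the constants so that $C(\eta+\delta+\nu)\le\lambda/4$. With probability approaching one, the map $\theta\mapsto\theta+J^{-1}\bar\xi(\theta)$ is then $\frac12$-Lipschitz on $\tilde\Theta$ and sends the ball of radius $\eta$ around $\theta_0$ into itself. So $\bar\xi$ has a unique zero in $\tilde\Theta$. This zero is $\hat\theta$, and
$$|\hat\theta-\theta_0|\le(2/\lambda)|\bar\xi(\theta_0)|=O_P(L^{-1/2}).$$

Let $J_L=-\mathbf E[\partial_\theta\bar\xi(\theta_0)\mid\mathcal G]$. By (7.10), $\partial_\theta\bar\xi(\theta_0)=-J_L+o_P(1)$. By (7.9), the second derivative of $\bar\xi$ is $O_P(1)$ uniformly on $\tilde\Theta$. Hence
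$$\hat J-J_L=o_P(1),\qquad\sqrt L(\hat\theta-\theta_0)=J_L^{-1}\sqrt L\,\bar\xi(\theta_0)+o_P(1). \tag{7.14}$$

*Step 5: The variance estimator.* By (7.9), replacing $\hat\theta$ with $\theta_0$ changes $\hat\Omega$ by $O_P(\bar D/\sqrt L)$. After this replacement, its conditional mean is
$$\Omega_L+\frac1L\sum_{\ell\sim\ell'}b_\ell b_{\ell'}'=\Omega_L+o_P(1).$$
It has at most $L\bar D$ summands, and each is conditionally independent of all but $4\bar D^2$ others. By the fourth-moment bound in (7.7), the expected conditional variance of each entry is $O(\bar D^3/L)$. Hence $\hat\Omega-\Omega_L=o_P(1)$.

Let $V_L=J_L^{-1}\Omega_L(J_L^{-1})'$. We have shown that $\hat V-V_L=o_P(1)$. The matrix $V_L^{-1/2}J_L^{-1}\Omega_L^{1/2}$ is orthogonal and $\mathcal G$-measurable. The first claim of the theorem thus follows from (7.12), (7.14) and the Cramér–Wold device.

The second claim follows from (7.11) and (7.13), on taking $\eta$ and $\delta$ small enough and then $k$ large enough. $\blacksquare$

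### 7.4 Proof of Corollary 4.1

Use the derivative bounds of Step 1 above and $|\hat\theta-\theta_0|=O_P(L^{-1/2})$. They show that replacing $\hat\theta$ with $\theta_0$ changes the average by $O_P(L^{-1/2})$. At $\theta_0$, its conditional mean is $O_P(1/L)$, by Theorem 3.1(ii) and (7.7). Its conditional variance is $O(\Psi/L)$, by Lemma 7.5. Lemma 7.4 and Chebyshev's inequality complete the proof. $\blacksquare$

### 7.5 Proof of Theorem 5.1

(i) We use induction on the number of markets, the case of no markets being trivial. A nonempty forest has an agent who appears in exactly one of its markets, say $\ell$. Write the function as $f_0+Z_\ell f_1$, where $f_0$ and $f_1$ depend on the other outcomes.

Changing this agent's type changes $\mathbf EZ_\ell$ and leaves the law of the other outcomes unchanged. Hence $\mathbf Ef_0=\mathbf Ef_1=0$ for every $\tau$. By induction, $f_0=f_1=0$.

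(ii) For every $\gamma\ge3$, there is a $d_0$-regular graph with at most $d_0^\gamma$ vertices and no cycle shorter than $\gamma$ (Erdős and Sachs, 1963). Its bipartite double cover also has no cycle shorter than $\gamma$, and it has $\gamma\le L\le d_0^{\gamma+1}$ edges. We take these graphs as designs, with $\gamma\to\infty$.

Draw the types independently. Give type 1 probability $2/3$ on the left and $3/4$ on the right, so that $u_{\tau(i)}$ and $v_{\tau(j)}$ have mean zero. Let $P_\theta$ be the resulting law of the outcomes, and let $P^*$ be the law of independent fair coins. With $\tau'$ an independent copy of $\tau$,
$$1+\chi^2(P_\theta,P^*)=\mathbf E\prod_{\ell=(i,j)}\big(1+\theta^2u_{\tau(i)}u_{\tau'(i)}v_{\tau(j)}v_{\tau'(j)}\big).$$

Expand the product over sets of edges. A set with a vertex of degree one contributes zero. In every other nonempty set, each component contains a cycle and so has at least $\gamma$ edges. Each edge contributes a factor of absolute value at most $36\theta^2$. There are at most $L(2ed_0)^j$ connected sets of $j$ edges. Since $72e\,d_0\theta^2\le d_0^{-2}$ on $\Theta$,
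$$1+\chi^2(P_\theta,P^*)\le\exp\Big(L\sum_{j\ge\gamma}(72e\,d_0\theta^2)^j\Big)\le\exp(2d_0^{1-\gamma})\to1 .$$

Thus the total variation distance between $P_{1.05t}$ and $P_{1.15t}$ tends to zero. A uniformly consistent estimator would distinguish these two mixtures, which is impossible. $\blacksquare$
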